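# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREM FOR EDIIS AND ANDERSON ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Kelley proved that EDIIS, and Anderson acceleration with bounded coefficients, converge locally with r-factor at most $c$ when the fixed point map is a continuously differentiable contraction with constant $c$. We give a short, self-contained proof of their theorem. One scalar inequality for a weighted maximum of the linearized residuals shows that the iteration is well defined, that it converges, and that it has the stated rate. The proof needs only that the map has a derivative of norm at most $c<1$ at an interior fixed point. If the derivative is also Hölder continuous near that point, the same inequality shows that the errors are $O(c^k)$.

**Key words.** nonlinear equations, Anderson acceleration, EDIIS, r-linear convergence

**AMS subject classifications.** 65H10, 65B05

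## 1. Introduction

This paper gives a simpler proof of the main result of Chen and Kelley [4, Theorem 2.2]. That result bounds the local convergence rate of a class of methods containing Anderson acceleration [1], known in quantum chemistry as DIIS [11], and its variant EDIIS [6].

The rest of this section describes the class, states the theorem, and compares the existing proofs with ours. Section 2 contains the proof and two corollaries. Section 3 uses a scalar example to show that the conclusion is sharp for the class.

Vectors and matrices are set in bold. We fix an arbitrary norm on $R^N$ and use the induced norm for matrices. Given a map $\mathbf G:D\subset R^N\to R^N$ with a fixed point $\mathbf u^*$, we write

$$\mathbf F(\mathbf u)=\mathbf G(\mathbf u)-\mathbf u,\qquad \mathbf e=\mathbf u-\mathbf u^*,\qquad \mathcal B(\delta)=\{\mathbf u : \|\mathbf e\|\le\delta\}.$$

The *r-factor* of a sequence $\mathbf x_k\to0$ is $\limsup_{k\to\infty}\|\mathbf x_k\|^{1/k}$.

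Fix a depth $m\ge0$ and a constant $M_\alpha\ge1$. Step $k$ of the iteration uses the stored iterates $\mathbf u_{k-m_k},\dots,\mathbf u_k$, where $0\le m_k\le\min(m,k)$, to form

$$\mathbf u_{k+1}=\sum_{j=0}^{m_k}\alpha_j^k\,\mathbf G(\mathbf u_{k-m_k+j}).\tag{1.1}$$

We call the step *admissible* if

$$\sum_{j=0}^{m_k}\alpha_j^k=1,\qquad \sum_{j=0}^{m_k}|\alpha_j^k|\le M_\alpha,\tag{1.2}$$

and

$$\Big\|\sum_{j=0}^{m_k}\alpha_j^k\,\mathbf F(\mathbf u_{k-m_k+j})\Big\|\le\|\mathbf F(\mathbf u_k)\|.\tag{1.3}$$

Anderson acceleration minimizes the left side of (1.3) over all coefficients with sum one. The Picard step $\mathbf u_{k+1}=\mathbf G(\mathbf u_k)$ is among the candidates, so (1.3) is automatic. For this method the bound by $M_\alpha$ is a hypothesis.

### 1.1. Convergence theory

Toth and Kelley [12] proved local r-linear convergence of Anderson acceleration with bounded coefficients for Lipschitz continuously differentiable contractions. Chen and Kelley strengthened that result as follows.

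**Theorem 1.1** ([4, Theorem 2.2 and Corollary 2.3]). *Let $\mathbf G$ be a continuously differentiable contraction on $D$ with constant $c\in(0,1)$ and fixed point $\mathbf u^*$. Let $\mathbf u_0,\dots,\mathbf u_m\in\mathcal B(\delta)\subset D$, with $\mathbf u_0\ne\mathbf u^*$, and let all subsequent steps be admissible. Suppose that, for some $\hat c\in(c,1)$,*

$$\|\mathbf F(\mathbf u_l)\|\le\hat c^{\,l}\|\mathbf F(\mathbf u_0)\|,\qquad 0\le l\le m.\tag{1.4}$$

*If $\delta$ is small enough, then $\mathbf u_k\to\mathbf u^*$ and*

$$\limsup_{k\to\infty}\left(\frac{\|\mathbf F(\mathbf u_k)\|}{\|\mathbf F(\mathbf u_0)\|}\right)^{1/k}\le c,\qquad \limsup_{k\to\infty}\left(\frac{\|\mathbf e_k\|}{\|\mathbf e_0\|}\right)^{1/k}\le c.\tag{1.5}$$

The proof in [4] splits $\mathbf F(\mathbf u_{k+1})$ at the averaged point $\mathbf w_k=\sum_j\alpha_j^k\mathbf u_{k-m_k+j}$. It shows that $\mathbf w_k\in D$, estimates the Taylor remainders at $\mathbf w_k$ and at the stored iterates, and proves a bound of order $(c+\epsilon)^k$ by induction. The radius $\delta$ depends on $\epsilon$, so the argument is then restarted to reduce $\epsilon$. Ling, Xiong, and Liang [8] use the same splitting for Hölder continuous derivatives. Bian, Chen, and Kelley [2] extend the local theory to a class of nonsmooth maps.

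Two recent arguments are closest to ours. Both require a derivative only at $\mathbf u^*$, so that weakening of the hypotheses is not new here.

Bian and Li [3, Theorems 2.7 and 2.10] study a safeguarded method for contractions on all of $R^N$. Theirs is the shortest earlier derivation of (1.5) that we know. They first prove convergence. The splitting at $\mathbf w_k$ then gives

$$\|\mathbf F(\mathbf u_{k+1})\|\le c\|\mathbf F(\mathbf u_k)\|+o\Big(\max_{k-m_k\le l\le k}\|\mathbf F(\mathbf u_l)\|\Big),\tag{1.6}$$

and a further induction for each $\epsilon$ gives the rate.

Lerman and Zhang [7, Theorem 7.1], continuing the work in [5], obtain sharper factors in inner product norms, for minimizing coefficients subject to a cap and under a polynomial condition on $\mathbf G'(\mathbf u^*)$. They treat the new residual as a perturbation of the linear one, using bounds on the new iterate and its remainder. They establish invariance and preliminary convergence first, and the asymptotic factor afterward.

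Our proof is shorter because of two choices.

1. We estimate $(\mathbf I-\mathbf G'(\mathbf u^*))\mathbf e_{k+1}$ in place of $\mathbf F(\mathbf u_{k+1})$. An exact identity expresses this vector through the stored iterates alone. There is then no averaged point, no remainder at $\mathbf u_{k+1}$, and no preliminary estimate to place either point in $D$.
2. We take a maximum over past iterates with weights that are powers of $c$ itself. This maximum satisfies a one-term recursion whose factor tends to $c$. The induction on $(c+\epsilon)^k$, the restart, and hypothesis (1.4) all become unnecessary.

The ingredients have precedents. For affine maps our identity is the one behind the linear convergence theorem of [12], and (2.3) below is an analogue of (1.6). Recursions with a maximum over a window are known as discrete Halanay inequalities [9], and geometric weights are a standard tool for problems with delay. The end of our proof follows the usual argument for Ostrowski's theorem [10, section 10.1]. Our contribution is the way these are combined. None of the cited results is needed in the proof.

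### 1.2. The EDIIS algorithm

EDIIS($m$), in the form analyzed in [4], minimizes the left side of (1.3) over *nonnegative* coefficients with sum one. The Picard step is still a candidate, so every EDIIS step is admissible with $M_\alpha=1$. Each new iterate is also a convex combination of values of $\mathbf G$, which leads to global convergence for contractions of a convex set.

## 2. Convergence results

We first recall the global theorem of [4] with its elementary proof. It is used only in Corollary 2.3. The new argument is the proof of Theorem 2.2.

### 2.1. Global convergence

**Theorem 2.1** ([4, Theorem 2.1]). *Let $D$ be convex, and let $\mathbf G:D\to D$ be a contraction with constant $c\in(0,1)$ and fixed point $\mathbf u^*\in D$. For every $\mathbf u_0\in D$, the EDIIS($m$) iterates satisfy $\|\mathbf e_k\|\le c^{k/(m+1)}\|\mathbf e_0\|$.*

*Proof.* Convexity keeps the iterates in $D$. The bound is trivial for $k=0$. If it holds through index $k$, then

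$$\|\mathbf e_{k+1}\|\le c\max_{k-m_k\le l\le k}\|\mathbf e_l\|\le c^{1+(k-m)/(m+1)}\|\mathbf e_0\|=c^{(k+1)/(m+1)}\|\mathbf e_0\|.\qquad∎$$

### 2.2. Local convergence

We need only the following properties of the map.

**Assumption 2.1.** *The fixed point $\mathbf u^*$ is interior to $D$, the map $\mathbf G$ is differentiable at $\mathbf u^*$, and $\mathbf J=\mathbf G'(\mathbf u^*)$ satisfies $\|\mathbf J\|\le c$, where $0<c<1$.*

The hypotheses of Theorem 1.1 imply this assumption. Indeed, $\mathcal B(\delta)\subset D$, and contractivity gives

$$\|\mathbf J\mathbf x\|=\lim_{t\downarrow0}\|\mathbf G(\mathbf u^*+t\mathbf x)-\mathbf G(\mathbf u^*)\|/t\le c\|\mathbf x\|.$$

Also, the constant denominators in (1.5) do not affect the limits. Theorem 1.1 therefore follows from the case $p=m$ of the next theorem. The case $p=0$ covers a start from a single point.

**Theorem 2.2.** *Let Assumption 2.1 hold, and fix $m$ and $M_\alpha$. There is $\delta>0$ with the following property. If $\mathbf u_0,\dots,\mathbf u_p\in\mathcal B(\delta)$ for some $p\ge0$, and the iteration continues by admissible steps, then it remains in $D$, converges to $\mathbf u^*$, and satisfies*

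$$\limsup_{k\to\infty}\|\mathbf e_k\|^{1/k}\le c,\qquad \limsup_{k\to\infty}\|\mathbf F(\mathbf u_k)\|^{1/k}\le c.\tag{2.1}$$

*Proof.* Put $\mathbf A=\mathbf I-\mathbf J$, so that $(1-c)\|\mathbf x\|\le\|\mathbf A\mathbf x\|\le2\|\mathbf x\|$. Let $\Delta(\mathbf u)=\mathbf G(\mathbf u)-\mathbf u^*-\mathbf J\mathbf e$. Let $\rho(t)$ be the supremum of $\|\Delta(\mathbf u)\|/\|\mathbf e\|$ over $\mathbf u\in D$ with $0<\|\mathbf e\|\le t$, and set $\rho(0)=0$. Differentiability says that $\rho(t)\downarrow0$ as $t\downarrow0$.

*Step 1, the identity.* Since $\mathbf G(\mathbf u)-\mathbf u^*=\mathbf e+\mathbf F(\mathbf u)$, we have

$$\mathbf A(\mathbf G(\mathbf u)-\mathbf u^*)=\Delta(\mathbf u)-\mathbf J\mathbf F(\mathbf u),\qquad \mathbf F(\mathbf u)=\Delta(\mathbf u)-\mathbf A\mathbf e.\tag{2.2}$$

The coefficients sum to one, so (1.1) and the first equation give

$$\mathbf A\mathbf e_{k+1}=\sum_{j=0}^{m_k}\alpha_j^k\Delta(\mathbf u_{k-m_k+j})-\mathbf J\sum_{j=0}^{m_k}\alpha_j^k\mathbf F(\mathbf u_{k-m_k+j})$$

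whenever $k\ge p$ and the stored iterates lie in $D$. By (1.2), (1.3), and the second equation at $\mathbf u_k$,

$$\|\mathbf A\mathbf e_{k+1}\|\le c\|\mathbf A\mathbf e_k\|+(c+M_\alpha)\max_{k-m_k\le l\le k}\|\Delta(\mathbf u_l)\|.\tag{2.3}$$

*Step 2, the scalar recursion.* Define

$$s_k=\max_{0\le l\le k}c^{\,k-l}\|\mathbf A\mathbf e_l\|,\qquad\text{so that}\qquad s_{k+1}=\max\{cs_k,\ \|\mathbf A\mathbf e_{k+1}\|\}.$$

Each stored iterate satisfies $\|\mathbf e_l\|\le\kappa s_k$, where $\kappa=c^{-m}/(1-c)$. With $C=(c+M_\alpha)\kappa$, inequality (2.3) therefore yields

$$s_{k+1}\le q_ks_k,\qquad q_k=c+C\rho(\kappa s_k).\tag{2.4}$$

*Step 3, conclusion.* Choose $r>0$ with $\mathcal B(r)\subset D$ and $q=c+C\rho(r)<1$. Set $\delta=r/(2\kappa)$, so that $\mathcal B(\delta)\subset D$ and $\kappa s_p\le r$. By (2.4) and induction, every $k\ge p$ satisfies $\kappa s_k\le r$, hence $\mathbf u_k\in D$ and $s_{k+1}\le qs_k$. Thus $s_k\to0$, and so $q_k\to c$. Taking $k$th roots in

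$$s_k\le s_p\,q_p\cdots q_{k-1}\tag{2.5}$$

gives $\limsup s_k^{1/k}\le c$. This proves (2.1), because $\|\mathbf e_k\|\le\kappa s_k$ and, by (2.2), $\|\mathbf F(\mathbf u_k)\|\le(2+\rho(r))\|\mathbf e_k\|$. ∎

The theorem asks nothing of the initial iterates except that they be near $\mathbf u^*$. The passage from global to local convergence described in [4] is now immediate.

**Corollary 2.3.** *In the setting of Theorem 2.1, suppose that $\mathbf u^*$ is interior to $D$ and that $\mathbf G$ is differentiable at $\mathbf u^*$. Then EDIIS($m$) satisfies (2.1) for every $\mathbf u_0\in D$.*

*Proof.* Assumption 2.1 holds. Take $\delta$ from Theorem 2.2 with $M_\alpha=1$. By Theorem 2.1, there is $K$ with $\mathbf u_K,\dots,\mathbf u_{K+m}\in\mathcal B(\delta)$. Apply Theorem 2.2 to $\{\mathbf u_{K+k}\}_{k\ge0}$ with $p=m$. A shift of index does not change an r-factor. ∎

With slightly more smoothness, (2.5) gives a stronger conclusion.

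**Corollary 2.4.** *In the setting of Theorem 2.2, suppose that $\|\Delta(\mathbf u)\|=O(\|\mathbf e\|^{1+\gamma})$ as $\mathbf u\to\mathbf u^*$ for some $\gamma>0$, as is the case when $\mathbf G'$ is Hölder or Lipschitz continuous near $\mathbf u^*$. Then $\|\mathbf e_k\|=O(c^k)$ and $\|\mathbf F(\mathbf u_k)\|=O(c^k)$.*

*Proof.* We have $0\le q_k-c=O(s_k^\gamma)=O(q^{\gamma k})$, which is summable. Hence $\prod_{k\ge p}(q_k/c)$ is finite, and (2.5) gives $s_k=O(c^k)$. ∎

## 3. Example

The following iteration can be computed exactly. Its steps are admissible, as Theorems 1.1 and 2.2 require, but its coefficients are not minimizers. It therefore shows the limits of those theorems, and makes no claim about the minimizing methods in particular.

Let $N=1$ and $D=[-1/8,1/8]$. Let $h$ be nondecreasing and 1-Lipschitz on $D$, with $h(u)=0$ for $u\le0$. Then

$$G(u)=u/2-h(u)$$

is a contraction with $c=1/2$ and $u^*=0$. Take $m=1$ and $M_\alpha=5$. Starting from $u_{3i}=-4x_i$, where $0<x_i\le1/32$, perform these three steps.

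| $k$ | Coefficients | $F(u_k)$ | Combined residual in (1.3) | $u_{k+1}$ |
|---|---|---|---|---|
| $3i$ | Picard step | $2x_i$ | $2x_i$ | $-2x_i$ |
| $3i+1$ | $(-2,\ 3)$ | $x_i$ | $-x_i$ | $x_i$ |
| $3i+2$ | $(2/3,\ 1/3)$ | $-x_i/2-h(x_i)$ | $x_i/2-h(x_i)/3$ | $-x_i/2-h(x_i)/3$ |

Since $0\le h(x_i)\le x_i$, each step is admissible, and $u_{3i+3}=-4x_{i+1}$ with

$$x_{i+1}=\frac{x_i}{8}\left(1+\frac{2h(x_i)}{3x_i}\right)\in(0,x_i).\tag{3.1}$$

The cycle can thus be repeated indefinitely from any arbitrarily small $x_0>0$. Condition (1.4) also holds. We consider three choices of $h$.

*The factor $c$ is attained.* If $h=0$, then $|u_k|=c^k|u_0|$.

*Differentiability at $u^*$ cannot be dropped.* If $h(u)=\max(u,0)$, then $x_{i+1}=5x_i/24$. The r-factor is $(5/24)^{1/3}$, which exceeds $c$.

*Continuous differentiability does not give $O(c^k)$.* For $u>0$ let $h(u)=u/L(u)$, where $L(u)=\ln(1/u)>2$. Then $h'=L^{-1}+L^{-2}$ lies in $(0,3/4)$ and tends to zero as $u\downarrow0$. So $G$ is continuously differentiable and Theorem 1.1 applies. By (3.1), $x_i\ge8^{-i}x_0$, whence

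$$\sum_{i\ge0}\frac{h(x_i)}{x_i}\ge\sum_{i\ge0}\frac1{L(x_0)+i\ln8}=\infty.$$

Using (3.1) again, we get $8^ix_i\to\infty$, so $c^{-k}|u_k|$ is unbounded. The introduction of [4] describes the rate as $O(c^k)$, while its theorem asserts (1.5). This case shows that (1.5) is the correct form under the hypotheses of that theorem.

## 4. Conclusions

The local theorem of Chen and Kelley follows from the identities (2.2) and the scalar recursion (2.4). The argument works in any norm, needs no decay condition on the initial residuals, and uses only a derivative of norm at most $c<1$ at an interior fixed point. For Hölder continuous derivatives it also gives errors of order $c^k$. As in [4], boundedness of the coefficients is automatic for EDIIS and remains a hypothesis for Anderson acceleration.
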